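# Policy Transfer with Controlled Noise: The Critical Hölder Exponent Is 0, 1/3 or 1/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how regular feedback policies must be for policy transfer to hold when the policy enters the noise of a Stratonovich equation. For an analytic, elliptic noise coefficient $\sigma(a)$, the law of the state is continuous on a $\gamma$-Hölder ball of smooth policies exactly when $\gamma$ exceeds a critical exponent. This exponent takes only the values $0$, $1/3$ and $1/2$, and we characterize each case explicitly. For scalar actions, well-posedness and policy transfer follow for every $\gamma>1/3$, beyond the Young regime and without enhanced data. At a positive critical exponent, policies that tend to a constant in Hölder norm can generate a drift of order one, and transfer can fail.

## 1 Introduction

**Policy transfer.** Guo and Lyu [1] prove that an optimal policy of a continuous-time reinforcement learning (RL) problem remains nearly optimal in nearby problems. Their state solves a Stratonovich equation, and their policies form a compact set of Markov feedbacks under locally uniform convergence. Their argument rests on the continuity of the law of the state in the policy and the model.

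**Controlled noise.** In [1] the policy acts only on the drift. Remark 7 there anticipates that controlling the noise will require a finer topology on policies. Indeed, the Itô correction of

$$dX_t=\mu(X_t,\alpha(X_t))\,dt+\sigma(\alpha(X_t))\circ dW_t \tag{1.1}$$

contains $\nabla\alpha$. We ask: *for a given $\sigma$, exactly how much regularity of the policy class restores continuity?*

**Our work.** We show that there are three possible answers. Some coefficients need no regularity, some need Hölder exponent above $1/3$, and all others need exponent above $1/2$. For example, $\sigma(a)=\operatorname{diag}(e^a,e^{\lambda a})$ has critical exponent $1/3$, except at $\lambda=0$ and $\lambda=1$, where it is $0$.

The exponents have the following origin. A policy oscillating with amplitude $\delta$ and wavelength $\varepsilon$ generates a drift $\varepsilon^{-1}(c_2\delta^2+c_3\delta^3+\cdots)$. The coefficient $c_2$ is a curvature. When it vanishes identically, a cancellation gives Schauder estimates down to exponent $1/3$. When $c_3$ also vanishes identically, $\sigma$ must belong to one of two families, and both are stable under uniform convergence alone.

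**Related work.** The robustness results [1, 2, 3] concern uncontrolled noise coefficients. Pathwise control degenerates when the noise is controlled [4], but there the controller sees the future.

For $\alpha\in C^\gamma$, the Itô correction is a distribution of regularity $\gamma-1$. The range $\gamma>1/2$ is the Young regime of [5, 6], and our positive result in that range is of a known type. For $1/3<\gamma\le 1/2$, the theory of [7, 8] requires an enhancement of the drift, while [9, 10] impose conditions on its divergence. Here neither is needed, and we identify exactly the coefficients $\sigma$ for which this is so. Transport by state-dependent noise is known in physics as a ratchet effect [11], and exceptions to it are studied in [12]. To our knowledge, the trichotomy and its characterization are new.

Several techniques are borrowed. The cubic commutator count follows the proof of energy conservation above Onsager's exponent [13]. Semigroup mollification with frozen coefficients appears in [14]. The counterexamples use periodic correctors [15], added successively as in Nash's construction [16]. The intertwining in Section 4.2 is a form of Siegmund duality [17].

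**Organization of the paper.** Section 2 gives the classification and the transfer theorem. Section 3 shows that the latter is sharp. Section 4 proves the lemmas and propositions.

**Notation.** We write $\|\cdot\|$ for the supremum norm, $[\cdot]_\gamma$ for the Hölder seminorm, and $\langle\cdot\rangle$ for the mean on a torus. For matrices, $M:N=\operatorname{tr}(M^\top N)$, $M(\xi,\zeta)=\xi^\top M\zeta$ and $M[\xi]=M(\xi,\xi)$, without complex conjugation. Repeated action indices $r,s$ are summed.

## 2 Transfer learning between RL problems with controlled noise

### 2.1 The critical exponent

Fix a horizon $T$ and a compact convex action set $U\subset\mathbb R^k$ with nonempty interior $U^\circ$.

**Assumption 1 (Models).** A model is a triple $\theta=(\mu,\sigma,\nu)$. The drift $\mu:\mathbb R^n\times U\to\mathbb R^n$ is bounded and Lipschitz. The coefficient $\sigma$ is real-analytic near $U$, with values in the $n\times d$ matrices of rank $n$. The initial state has law $\nu$ and is independent of $W$.

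Models converge when $\mu$ converges locally uniformly, $\sigma$ in $C^3(U)$, and $\nu$ weakly.

Let $\mathcal S$ be the set of smooth policies $\alpha:\mathbb R^n\to U$ with bounded derivatives of all orders. Let $\mathcal H_{\gamma,R}$ be the compact set of policies with $[\alpha]_\gamma\le R$. Both carry the topology of locally uniform convergence. For $\alpha\in\mathcal S$, let $P^{\theta,\alpha}$ be the law of (1.1) on $C([0,T],\mathbb R^n)$. Laws carry the weak topology.

Put $A=\sigma\sigma^\top$ and $B^r=(\partial_r\sigma)\sigma^\top$, so that $\partial_rA=B^r+B^{r\top}$. The generator of (1.1) is $\frac12L_\alpha+\mu\cdot\nabla$, where

$$L_\alpha=A(\alpha):\nabla^2+\beta_\alpha\cdot\nabla,\qquad \beta_\alpha=B^r(\alpha)\nabla\alpha^r .$$

**Definition 1.** The coefficient $\sigma$ is

- *flat* if the vector-valued one-form $\omega_\xi=A[\xi]^{-1/2}B^r\xi\,da^r$ is closed for every $\xi\in\mathbb R^n\setminus\{0\}$, or equivalently,
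$$A[\xi]\,\partial_sB^r\xi-B^s[\xi]\,B^r\xi\quad\text{is symmetric in }(r,s);\tag{2.1}$$
- *conformal* if $A(a)=c(a)^2A_0$ for a constant matrix $A_0$ and a scalar $c>0$;
- *aligned* if the ranges of all the matrices $B^r(a)$ lie in one fixed line;
- *rigid* if it is aligned, or both flat and conformal.

For scalar actions, every $\sigma$ is flat.

**Theorem 1 (Trichotomy).** *Fix a model $\theta$, $R>0$ and $\gamma\in(0,1]$, and consider the map $\alpha\mapsto P^{\theta,\alpha}$.*

1. *If $\sigma$ is rigid, the map is continuous on all of $\mathcal S$.*
2. *If $\sigma$ is flat but not rigid, it is continuous on $\mathcal S\cap\mathcal H_{\gamma,R}$ if and only if $\gamma>1/3$.*
3. *If $\sigma$ is not flat, it is continuous on $\mathcal S\cap\mathcal H_{\gamma,R}$ if and only if $\gamma>1/2$.*

All three cases occur in the plane. Here $\operatorname{Rot}(a)$ is the rotation by angle $a$.

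| $\sigma(a)$ | Type | Critical exponent |
|---|---|---|
| $e^a\operatorname{Rot}(a)$ | flat and conformal | $0$ |
| $\operatorname{diag}(e^a,1)$ | aligned | $0$ |
| $\operatorname{diag}(e^a,e^{-a})$ | flat, not rigid | $1/3$ |
| $e^{a^1}\operatorname{Rot}(a^2)$ | not flat | $1/2$ |

The positive statements come from two propositions. Let $\Theta_\gamma$ be the set of all models if $\gamma>1/2$, and the set of flat models if $1/3<\gamma\le1/2$.

**Proposition 2 (Stability of rigid systems).** *If $\sigma$ is rigid, then $\alpha\mapsto P^{\theta,\alpha}$ is continuous on $\mathcal S$.*

**Proposition 3 (Well-posedness for Hölder policies).** *For $\gamma\in(1/3,1]$, the map $(\theta,\alpha)\mapsto P^{\theta,\alpha}$ extends uniquely from smooth policies to a continuous map on $\Theta_\gamma\times\mathcal H_{\gamma,R}$.*

For the converse, let $f:(\mathbb R/2\pi\mathbb Z)^n\to\mathbb R^k$ be a trigonometric polynomial. For small $\delta$, let $m$ be the invariant density of $L_{a+\delta f}$ with $\langle m\rangle=1$, and set

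$$V_f(a,\delta)=\tfrac12\langle m\,\beta_{a+\delta f}\rangle .$$

For $q\in\{2,3\}$, call $v:U\to\mathbb R^n$ a *$q$-velocity* if $V_f(a,\delta)=\delta^qv(a)+O(\delta^{q+1})$ on $U$ for some $f$. Replacing $f(y)$ by $f(-y)$ replaces $v$ by $-v$. Let $D_q(a)$ be the span of the values at $a$ of all $q$-velocities.

**Proposition 4 (Hidden drift).** *Let $\alpha\in\mathcal S$ take values in a compact subset of $U^\circ$. Let $b(x,a)=\sum_i\phi_i(x)^qv_i(a)$ be a finite sum, with $\phi_i\in C_c^\infty$ and $q$-velocities $v_i$. Then there are $\alpha_j\in\mathcal S$ such that*

$$\|\alpha_j-\alpha\|_{C^{1/q}}\to0,\qquad P^{(\mu,\sigma,\nu),\alpha_j}\to P^{(\mu+b,\sigma,\nu),\alpha}.$$

**Lemma 5 (Classification of velocities).** *For $e\in\mathbb R^k$, write $B_e=e^rB^r$.*

1. *For $\xi\in\mathbb Z^n\setminus\{0\}$, each coefficient of the two-form $\frac14A[\xi]^{1/2}d\omega_\xi$ is a $2$-velocity. In particular, if $\sigma$ is not flat, then $D_2(a)\neq0$ for some $a\in U^\circ$.*
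2. *If $B_e(a)$ has rank at least two and its symmetric part is not a multiple of $A(a)$, then $D_3(a)$ contains the range of $B_e(a)$.*
3. *If $\sigma$ is flat and $D_3=0$ on $U^\circ$, then $\sigma$ is rigid.*

Theorem 1 now follows. Only the "only if" statements remain. Take $q=3$ in case 2 and $q=2$ in case 3. Lemma 5 gives $a\in U^\circ$ and a $q$-velocity with $v(a)\ne0$. Apply Proposition 4 with $\alpha\equiv a$ and $b=\phi^qv$, where $\phi\not\equiv0$. For $\gamma\le1/q$, the policies $\alpha_j$ eventually lie in $\mathcal H_{\gamma,R}$. Their limiting law differs from $P^{\theta,a}$, because the drifts of these two elliptic diffusions differ on an open set.

**Remark 1.** Analyticity is used only in Lemma 5(3); elsewhere smoothness suffices. We do not treat degenerate noise or explicit dependence of $\sigma$ on $x$, both of which [1] allows for uncontrolled noise.

### 2.2 Transfer learning above the critical exponent

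Let $\mathcal A\subset\mathcal H_{\gamma,R}$ be nonempty and closed. As in [1], let $J(P,\alpha)$ be a continuous cost, and minimize $F(\theta,\alpha)=J(P^{\theta,\alpha},\alpha)$ over $\mathcal A$.

**Theorem 6 (Transfer learning).** *Let $\gamma\in(1/3,1]$ and $\theta\in\Theta_\gamma$. An optimal policy exists. For every $\epsilon>0$, there is a neighborhood of $\theta$ in $\Theta_\gamma$ throughout which every $\epsilon$-optimal policy for $\theta$ is $2\epsilon$-optimal.*

*Proof.* By Proposition 3, $F$ is continuous. Since $\mathcal A$ is compact, the minimum is attained, and $\sup_{\mathcal A}|F(\tilde\theta,\cdot)-F(\theta,\cdot)|\le\epsilon/2$ for $\tilde\theta$ near $\theta$. ∎

## 3 Application: negative transfer at the critical exponent

Both exponents in Theorem 6 are sharp, even when the source noise is uncontrolled. Take $n=d=2$, $\mu=0$, $X_0=0$, $U=[-1,1]^k$ and

$$J=\mathbb E\Big[\int_0^T|\alpha(X_t)|^2dt+\min(1,|X_T|^2)\Big].$$

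The source has $\sigma=I$. The targets have $\sigma_j\to I$, given by one of the following:

- $k=1$, $\gamma=1/3$ and $\sigma_j(a)=\operatorname{diag}(e^{a/j},e^{-a/j})$;
- $k=2$, $\gamma=1/2$ and $\sigma_j(a)=e^{a^1/j}\operatorname{Rot}(a^2/j)$.

**Theorem 7 (Negative transfer).** *In either case, there is a class $\mathcal A\subset\mathcal S\cap\mathcal H_{\gamma,1}$, compact in the $C^\gamma$ norm, in which $0$ is the unique optimal source policy. This policy has the same positive cost in every target, while the optimal values of the targets tend to zero.*

*Proof.* Put $q=1/\gamma$. Each target has $D_q(0)=\mathbb R^2$. In the first case this follows from Lemma 5(2), since $B^1(0)=\operatorname{diag}(1,-1)/j$. In the second it follows from Lemma 5(1), since $d\omega_\xi(0)=j^{-2}|\xi|^{-1}\xi^\perp da^1\wedge da^2$.

Every $\psi\in C_c^\infty$ is a signed sum of $q$-th powers of such functions. Indeed, if $\zeta\in C_c^\infty$ equals $1$ on the support of $\psi$, then

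$$4\psi=(\psi+\zeta)^2-(\psi-\zeta)^2,\qquad 6\psi=(\psi+\zeta)^3+(\psi-\zeta)^3-2\psi^3 .$$

Thus Proposition 4, with $\alpha=0$, produces any smooth compactly supported drift. Use a cutoff of $-Kx$ far from the origin, with $K$ large. This gives a policy $\alpha_j$ with $\|\alpha_j\|_{C^\gamma}\le1/j$ and cost at most $1/j$ in target $j$.

Let $\mathcal A=\{0,\alpha_1,\alpha_2,\dots\}$. In the source, $X=W$ under every policy, so $0$ is uniquely optimal. In each target, the policy $0$ costs $\mathbb E\min(1,|W_T|^2)$. ∎

## 4 Proof of lemmas and propositions

### 4.1 Reductions for Propositions 2 and 3

Let $(\theta_j,\alpha_j)\to(\theta,\alpha)$ with $\alpha_j\in\mathcal S$, and let $X^j$ be the corresponding states.

**(R1) Changing the drift.** By Girsanov's theorem, changing the drift by at most $\varepsilon$ multiplies the law by a density $Z$ with $\mathbb EZ^2\le e^{C\varepsilon^2}$. The constant depends only on $T$ and the ellipticity, and not on the policy.

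**(R2) Periodization.** Compose the spatial arguments of $\alpha_j$ and $\mu_j$ with a smooth periodic map equal to the identity on $\{|x|\le\rho+1\}$. The data now converge uniformly, Hölder bounds persist up to a constant, and $X^j$ is unchanged until $|X^j|\ge\rho$. Hence the original laws converge if the periodized laws converge for each $\rho$ and

$$\lim_{\rho\to\infty}\limsup_j\mathbb P\big(\sup\nolimits_{t\le T}|X^j_t|\ge\rho\big)=0.\tag{4.1}$$

If $\alpha\in\mathcal S$ and the periodized limits are the classical laws, then (4.1) follows from the portmanteau theorem, and the limit is $P^{\theta,\alpha}$.

By (R1) and uniform approximation, we may give all the periodized equations one smooth drift $b/2$. Twice their generators are then $\mathcal G_j=L_j+b\cdot\nabla$, where $L_j$ is built from $(\sigma_j,\alpha_j)$. For smooth $\alpha$, define $\mathcal G=L_\alpha+b\cdot\nabla$.

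**(R3) Semigroup convergence.** On the torus, the Trotter–Kato theorems give strong convergence to a Feller semigroup under either of the following conditions ([18, Theorem 1.6.1], [19, Theorem IX.2.17]).

- (a) For each smooth $\varphi$, there are smooth $u_j$ with $u_j\to\varphi$ and $\mathcal G_ju_j\to\mathcal G\varphi$ uniformly. The limit is then generated by $\mathcal G$.
- (b) For each smooth $\varphi$, the functions $\lambda(\lambda-\mathcal G_j)^{-1}\varphi$ converge uniformly as $j\to\infty$ for $\lambda\ge1$, and tend to $\varphi$ as $\lambda\to\infty$, uniformly in $j$.

Convergence of Feller semigroups and initial laws implies convergence of path laws [18, Theorem 4.2.5]. Paths lift continuously from the torus once their starting point is given, so the laws in $\mathbb R^n$ converge too.

### 4.2 Proof of Proposition 2

Here $\sigma$ is fixed, all data are periodic, and $\varepsilon=\|\alpha_j-\alpha\|\to0$. We verify (R3a). Given $u$, solve

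$$(\lambda-\mathcal G_j)w=(\mathcal G_j-\mathcal G)u$$

on the torus and set $u_j=u+w$. Then $\mathcal G_ju_j=\mathcal Gu+\lambda w$. It suffices to prove $\|w\|\le C\varepsilon$ for one large $\lambda$ independent of $j$.

Write $w_\kappa=\operatorname{sign}(w)(|w|-\kappa)_+$. We will show that

$$\|w_\kappa\|_{H^1}^2\le C\varepsilon^2\,|\{|w|>\kappa\}|\qquad(\kappa\ge0).\tag{4.2}$$

For some $p>2$, Sobolev's inequality then gives

$$|\{|w|>\kappa'\}|\le \big(C\varepsilon/(\kappa'-\kappa)\big)^p\,|\{|w|>\kappa\}|^{p/2}\qquad(\kappa'>\kappa).$$

Stampacchia's iteration [20, Lemma II.B.1] yields $\|w\|\le C\varepsilon$.

**The flat conformal case.** The form $c^{-1}B^rda^r$ is closed on the convex set $U$, so it equals $d\Gamma$. Since $d(\Gamma+\Gamma^\top)=2A_0\,dc$, we may take the symmetric part of $\Gamma$ to be $A/c$. Then

$$L_\alpha u=c(\alpha)\operatorname{div}(\Gamma(\alpha)^\top\nabla u).$$

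For smooth periodic $u$, it follows that

$$c(\alpha_j)^{-1}(\lambda w-b\cdot\nabla w)-\operatorname{div}(\Gamma(\alpha_j)^\top\nabla w)=\operatorname{div}O(\varepsilon)+O(\varepsilon).$$

Testing with $w_\kappa$ gives (4.2) for large $\lambda$.

**The aligned case.** Before periodizing, choose linear coordinates $x=(x_1,x')$ in which the fixed line is $\mathbb Re_1$. The $x'$-block of $A$ is then constant, and we normalize it to the identity. Thus, for a vector function $g$,

$$A=\operatorname{diag}(0,I)+e_1g^\top+ge_1^\top,\qquad B^r=e_1(\partial_rg)^\top.$$

With $g_j=g(\alpha_j)$, we have

$$L_j=\Delta_{x'}+(2g_j\cdot\nabla+\operatorname{div}g_j)\,\partial_1 .$$

Define the quadratic map

$$\Psi_j(p)=p_1A(\alpha_j)p-\tfrac12A(\alpha_j)[p]\,e_1=\big(-\tfrac12|p'|^2,\;p_1p'\big)+p_1^2g_j .$$

The second expression gives the first identity below. The first expression gives $z\cdot D\Psi_j(p)z=p_1A(\alpha_j)[z]$, and hence the second identity:

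$$\begin{aligned}\partial_1u\;L_ju&=\operatorname{div}\Psi_j(\nabla u),\\ (\Psi_j(p)-\Psi_j(\tilde p))\cdot(p-\tilde p)&=\tfrac12(p_1+\tilde p_1)\,A(\alpha_j)[p-\tilde p].\end{aligned}\tag{4.3}$$

So solutions that increase in $x_1$ satisfy a monotone divergence-form equation whose flux contains no derivative of the policy.

*Step 1: Increasing solutions.* Suppose first that $b=b_0e_1$. Take $u=Kx_1+\varphi$ with $\varphi$ smooth and periodic and $\partial_1u\ge1$. Every smooth periodic function is a difference of two such functions with the same $K$, so these suffice. The function $h=\mathcal Gu$ is periodic.

The operator $2g_j\cdot\nabla+\operatorname{div}g_j$ is skew-adjoint. Therefore $\partial_1\mathcal G_j=\widehat{\mathcal G}_j^{\,*}\partial_1$, where $\widehat{\mathcal G}_j=L_j-b_0\partial_1$. For large $\lambda$, the periodic function $m=\partial_1u_j$ satisfies

$$(\lambda-\widehat{\mathcal G}_j^{\,*})m=\lambda\partial_1u-\partial_1h\ge0 .$$

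The resolvent of $\widehat{\mathcal G}_j$ preserves positivity, and so does its adjoint. Hence $m\ge0$, and $\bar m=(m+\partial_1u)/2\ge1/2$.

*Step 2: Energy estimate.* Subtract the first identity in (4.3) for $(\alpha,u)$ from that for $(\alpha_j,u_j)$:

$$\operatorname{div}\big[\Psi_j(\nabla u_j)-\Psi_j(\nabla u)+(\partial_1u)^2(g_j-g(\alpha))\big]=\lambda mw+(h-2b_0\bar m)\,\partial_1w .$$

Test with $w_\kappa$. We have $\int mww_\kappa=\int\bar mww_\kappa$, because $m-\bar m=\partial_1w/2$ and $ww_\kappa\partial_1w$ is a derivative. Also $|h-2b_0\bar m|\le C\bar m$. The second identity in (4.3) gives

$$\int\bar m\big(A(\alpha_j)[\nabla w_\kappa]+\lambda w_\kappa^2\big)\le C\varepsilon\int|\nabla w_\kappa|+C\int\bar m\,|w_\kappa||\nabla w_\kappa|.$$

For large $\lambda$ the last term is absorbed. Since $\bar m\ge1/2$, (4.2) follows.

*Step 3: General drift.* Write $b=(b_1,b')$ and $z=(0,b')$. Then

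$$b=b_0e_1+A(\alpha_j)z+O(\varepsilon),\qquad b_0=b_1-g(\alpha)\cdot z.$$

The error is negligible by (R1). Under the laws with drift $b_0e_1/2$, the component $X'$ is a standard Brownian motion. The drift $A(\alpha_j)z/2$ is added by the density

$$\exp\Big(\tfrac12\int_0^Tb'(X)\cdot dX'-\tfrac18\int_0^T|b'(X)|^2dt\Big).$$

By tightness and the Itô isometry, Riemann sums approximate the stochastic integral uniformly in $j$. The densities therefore converge in law jointly with the paths. They are bounded in $L^2$, so the reweighted laws converge. ∎

### 4.3 Proof of Proposition 3

Since $U$ is bounded, we may decrease $\gamma$ at the cost of increasing $R$. There are two cases:

- the *Young case*, $1/2<\gamma<1$, where we put $\eta=(2\gamma-1)/2$;
- the *flat case*, $1/3<\gamma<1/2$, where we put $\eta=(3\gamma-1)/2$.

Let $\alpha$ and $u$ be smooth and periodic, with $[\alpha]_\gamma\le R$. Constants may depend on the dimensions, $\gamma$, $R$, the period, $b$, $\|\sigma\|_{C^3}$ and the ellipticity. Write $z_\tau=e^{\tau\Delta}z$ and $\ell=\sqrt\tau$. By convexity, $\alpha_\tau$ takes values in $U$. Set

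$$M=\|\nabla u\|+[\nabla u]_\gamma+\|L_\alpha u\|,\qquad E_\tau=L_{\alpha_\tau}u_\tau .$$

For $l\ge1$, we have $\nabla^l\alpha_\tau=O(\ell^{\gamma-l})$ and $\nabla^{l+1}u_\tau=O(M\ell^{\gamma-l})$.

Let $K^a_\tau$ be the kernel of $\nabla^3(A(a):\nabla^2)^{-1}e^{\tau\Delta}$. Its symbol is a Gaussian times an odd function that is homogeneous of degree one and smooth away from zero. Hence $K_\tau^a$, $\partial_aK_\tau^a$ and $\nabla K_\tau^a$ have integral zero, and

$$|K^a_\tau|+|\partial_aK^a_\tau|\le C(\ell+|x|)^{-n-1},\qquad|\nabla K^a_\tau|\le C(\ell+|x|)^{-n-2}.\tag{4.4}$$

**Lemma 8 (Commutator estimate).** *There is $\tau_0\in(0,1]$ such that, for $\tau\le\tau_0$,*

$$E_\tau=(L_\alpha u)_\tau+\operatorname{div}\Sigma_\tau+O(M\ell^{2\eta}),\qquad\|\Sigma_\tau\|+\ell\|\nabla\Sigma_\tau\|\le CM\ell^{2\gamma}.$$

*The field $\Sigma_\tau$ is smooth, and it is zero in the Young case.*

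*Proof.* All coefficients are evaluated at $\alpha_\tau$. Put $p=\nabla u_\tau$. For a spatial index $i$, put $f=\partial_i\alpha_\tau$ and $\phi=\partial_iu_\tau$. Since $\alpha_\tau$ and $u_\tau$ solve the heat equation, the chain rule gives

$$(\partial_\tau-\Delta)E_\tau=-2\sum_iQ_i+O(M\ell^{3\gamma-3}),\tag{4.5}$$

$$Q_i=2f^rB^r:\nabla^2\phi+B^r(\nabla\phi,\nabla f^r)+f^s\,\partial_sB^r(p,\nabla f^r).$$

The right side of (4.5) is $O(M\ell^{2\gamma-3})$. In the Young case this is integrable in $\tau$, and Duhamel's formula finishes the proof.

In the flat case, write $Q\simeq Q'$ when

$$Q-Q'=\operatorname{div}O(M\ell^{2\gamma-2})+O(M\ell^{3\gamma-3}).$$

Below, integration by parts respects $\simeq$, because a derivative falling on a coefficient or on $p$ costs only $\ell^{\gamma-1}$. In particular,

$$Q_i\simeq f^sB^s:\nabla^2\phi+f^s\,\partial_sB^r(p,\nabla f^r).\tag{4.6}$$

*Step 1: An approximate Hessian.* Define symmetric matrices by

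$$H^r_{l_1l_2}(x)=\big((K_\tau^a)_{il_1l_2}*\alpha^r\big)(x)\Big|_{a=\alpha_\tau(x)}.$$

Then $A:H^r=f^r$. By (4.4), $H=O(\ell^{\gamma-1})$ and $\nabla H=O(\ell^{\gamma-2})$. Up to errors $O(\ell^{2\gamma-2})$, the tensor $\partial_{l_3}H^r_{l_1l_2}$ is totally symmetric, and $\partial_lf^r=A:\partial_lH^r$.

Two rules follow. They hold modulo $\simeq$ after multiplication by the coefficients that occur below.

- (i) The expression $H^s_{l_1l_2}\partial_{l_3}\partial_{l_4}\phi$ is symmetric in its four indices. Indeed, move $\partial_{l_3}$ onto $H^s$, exchange $l_2$ with $l_3$, and move the derivative back.
- (ii) The expression $H^s_{l_1l_2}\partial_{l_5}H^r_{l_3l_4}$ is symmetric in its five lower indices and antisymmetric in $(r,s)$. Indeed, it is symmetric in $(l_3,l_4,l_5)$. It is also equivalent to $-H^r_{l_3l_4}\partial_{l_5}H^s_{l_1l_2}$, which is symmetric in $(l_1,l_2,l_5)$. These permutations generate all the others, and antisymmetry then follows from the same equivalence.

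*Step 2: The cancellation.* By rule (i),

$$f^sB^s:\nabla^2\phi=(A:H^s)(B^s:\nabla^2\phi)\simeq(B^s:H^s)(A:\nabla^2\phi).$$

Differentiating the definition of $E_\tau$ gives

$$A:\nabla^2\phi=\partial_iE_\tau-B^r(p,\nabla f^r)+O(M\ell^{2\gamma-2}).$$

Thus (4.6) becomes

$$Q_i\simeq(B^s:H^s)\,\partial_iE_\tau+\Big\{(A:H^s)\,\partial_sB^r(p,\nabla f^r)-(B^s:H^s)\,B^r(p,\nabla f^r)\Big\}.$$

Replace $\partial_lf^r$ by $A:\partial_lH^r$. The braces are now a combination of the expressions in rule (ii). For given $(r,s)$, their symmetrized coefficient tensor is that of the quintic polynomial

$$A[\xi]\;p\cdot\big(A[\xi]\,\partial_sB^r\xi-B^s[\xi]\,B^r\xi\big).$$

By flatness (2.1), this polynomial is symmetric in $(r,s)$. Rule (ii) shows that the braces are $\simeq0$.

*Step 3: Closing the estimate.* Let $N=\sup_{\tau\le\tau_0}\ell^{1-2\gamma}\|E_\tau\|$, which is finite by smoothness. Integrating $(B^s:H^s)\partial_iE_\tau$ by parts, we obtain $(\partial_\tau-\Delta)E_\tau=\operatorname{div}S_\tau+S'_\tau$, with

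$$\|S_\tau\|\le CM\ell^{2\gamma-2}+CN\ell^{3\gamma-2},\qquad\|S'_\tau\|\le C(M+N)\ell^{3\gamma-3}.$$

The last bound is integrable in $\tau$ exactly when $\gamma>1/3$. Duhamel's formula gives

$$\|E_\tau\|\le CM\ell^{2\gamma-1}+CN\ell^{3\gamma-1}.$$

Hence $N\le CM+C\tau_0^{\gamma/2}N$, and $N\le CM$ for small $\tau_0$. The claim follows with $\Sigma_\tau=\int_0^\tau e^{(\tau-\tau')\Delta}S_{\tau'}\,d\tau'$. ∎

**Lemma 9 (Schauder estimate).** *With $\mathcal G=L_\alpha+b\cdot\nabla$, we have $M\le C(\|u\|+\|\mathcal Gu\|)$.*

*Proof.* Put $M_\ell=\|\nabla u\|+(\ell^\gamma+\ell^{1-\gamma})M$. For $\tau\le\tau_0$, Lemma 8 gives $\|A(\alpha_\tau):\nabla^2u_\tau\|\le C\ell^{\gamma-1}M_\ell$. Fix $x_0$ and let $a=\alpha_\tau(x_0)$. Then

$$\nabla^3u_{2\tau}(x_0)=K_\tau^a*\big(A(a):\nabla^2u_\tau\big)(x_0).$$

Since $|A(a)-A(\alpha_\tau(x))|\le C|x-x_0|^\gamma$, (4.4) yields $\|\nabla^3u_{2\tau}\|\le C\ell^{\gamma-2}M_\ell$.

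Now use the heat characterization

$$[\nabla u]_\gamma\le C\sup_{\tau>0}\ell^{2-\gamma}\|\nabla^3u_{2\tau}\|.$$

Apply the preceding bound for $\tau\le\tau_1$, and $\|\nabla^3u_{2\tau}\|\le C\ell^{-2}\|\nabla u\|$ otherwise. For small fixed $\tau_1$, this gives $[\nabla u]_\gamma\le C\|\nabla u\|+M/2$. Interpolating $\|\nabla u\|$ between $\|u\|$ and $[\nabla u]_\gamma$ finishes the proof. ∎

**Lemma 10 (Resolvent comparison).** *Let $\mathcal G^\tau=L_{\alpha_\tau}+b\cdot\nabla$. For smooth periodic $\varphi$, $\lambda\ge1$ and $\tau\le\tau_0$,*

$$\|\lambda(\lambda-\mathcal G)^{-1}\varphi-\lambda(\lambda-\mathcal G^\tau)^{-1}\varphi_\tau\|\le C\|\varphi\|\,\ell^\eta(1+\lambda\ell^{1-\gamma}).$$

*Proof.* Let $u=\lambda(\lambda-\mathcal G)^{-1}\varphi$. The maximum principle and Lemma 9 give $M\le C\lambda\|\varphi\|$. Solve

$$\operatorname{div}(A(\alpha_\tau)\nabla w)-w=\operatorname{div}\Sigma_\tau.$$

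In the Young case, $w=0$. In the flat case, the divergence-form Schauder estimate [21, Theorem 8.32] and interpolation give

$$\|w\|_{C^1}\le C\|\Sigma_\tau\|_{C^\eta}\le CM\ell^{2\gamma-\eta}=CM\ell^{1-\gamma+\eta}.$$

The operators $\mathcal G^\tau$ and $\operatorname{div}(A(\alpha_\tau)\nabla\,\cdot)$ differ by a first-order term with coefficient $O(\ell^{\gamma-1})$. Hence $\mathcal G^\tau w=\operatorname{div}\Sigma_\tau+O(M\ell^\eta)$. Also $b\cdot\nabla u_\tau-(b\cdot\nabla u)_\tau=O(M\ell)$. By Lemma 8,

$$(\lambda-\mathcal G^\tau)(u_\tau-w)=\lambda\varphi_\tau-\lambda w+O(M\ell^\eta).$$

The maximum principle and $\|u-u_\tau\|\le CM\ell$ give the claim. ∎

*Proof of Proposition 3.* Let $(\theta_j,\alpha_j)\to(\theta,\alpha)$ in $\Theta_\gamma\times\mathcal H_{\gamma,R}$, with $\alpha_j\in\mathcal S$. We verify (R3b) for the periodized data.

For fixed $\tau$, the coefficients of $\mathcal G_j^\tau$ converge uniformly to smooth limits, so their resolvents converge. Letting $\tau\to0$ in Lemma 10 shows that $(\lambda-\mathcal G_j)^{-1}\varphi$ is Cauchy. Moreover,

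$$\|\lambda(\lambda-\mathcal G_j^\tau)^{-1}\varphi_\tau-\varphi\|\le C\|\varphi\|_{C^2}(\ell^{\gamma-1}/\lambda+\ell^2).$$

For large $\lambda$, choose $\ell$ by $\lambda=\ell^{\gamma-1-\eta/2}$. Lemma 10 gives

$$\|\lambda(\lambda-\mathcal G_j)^{-1}\varphi-\varphi\|\le C\|\varphi\|_{C^2}\,\ell^{\eta/2}.\tag{4.7}$$

This proves (R3b).

To prove (4.1), first take zero drift. Periodize around an arbitrary point $x$, with a fixed period, keeping the policy unchanged within distance $2$ of $x$. Let $\varphi\ge0$ be a translate of a fixed smooth periodic function, with $\varphi(x)=0$ and $\varphi=1$ on the unit sphere about $x$.

By (4.7), there is $\lambda$, independent of $j$ and $x$, such that $u=\lambda(\lambda-L_j)^{-1}\varphi\ge0$ satisfies $\|u-\varphi\|\le1/8$. Then $\|L_ju\|\le\lambda/8$. By Itô's formula, the probability of moving distance one from $x$ within time $1/\lambda$ is at most $(1/8+1/16)/(7/8)<1/2$.

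The strong Markov property and tightness of the initial laws now give (4.1). The drift is restored by (R1), since on each ball $|\mu_j|\le\|\mu\|+1$ for large $j$.

Thus the laws converge along every such sequence. Interlacing two sequences shows that the limit depends only on $(\theta,\alpha)$. Smooth policies are dense in $\mathcal H_{\gamma,R}$ by mollification, so this limit is the unique continuous extension. ∎

### 4.4 Proof of Proposition 4

*Step 1: One term.* Let $b=\phi^qv$, and let $f$ generate $v$. Let $\chi(a,\delta,\cdot)$ be the mean-zero periodic solution of

$$L_{a+\delta f}\,\chi=2V_f(a,\delta)-\beta_{a+\delta f}.$$

It exists by the Fredholm alternative. It is smooth in all variables by elliptic regularity and the implicit function theorem, and it vanishes at $\delta=0$. Put $\varepsilon=\delta^q$ and

$$\alpha_\delta(x)=\alpha(x)+\delta\phi(x)f(x/\varepsilon),\qquad\Phi(x)=x+\varepsilon\chi\big(\alpha(x),\delta\phi(x),x/\varepsilon\big).$$

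The function $(x,y)\mapsto\chi(\alpha(x),\delta\phi(x),y)$ and all its derivatives are $O(\delta)$. Hence $\Phi(x)=x+O(\delta)$ and $\nabla\Phi=I+O(\delta)$. The terms of $L_{\alpha_\delta}\Phi$ that carry $\varepsilon^{-1}$ are exactly those of the cell equation. Therefore

$$L_{\alpha_\delta}\Phi=2\varepsilon^{-1}V_f(\alpha,\delta\phi)+\beta_\alpha+O(\delta)=2\phi^qv(\alpha)+\beta_\alpha+O(\delta).$$

Let $X^\delta$ solve (1.1) with policy $\alpha_\delta$. By Itô's formula, $Z=\Phi(X^\delta)$ satisfies

$$dZ=\big[(\mu+b)(Z,\alpha(Z))+\tfrac12\beta_\alpha(Z)+O(\delta)\big]dt+\big[\sigma(\alpha(Z))+O(\delta)\big]dW .$$

Let $X$ have drift $\mu+b$ and policy $\alpha$, with the same $W$ and $X_0$. Gronwall's inequality gives $\mathbb E\sup_{t\le T}|X^\delta_t-X_t|^2=O(\delta^2)$.

*Step 2: Small Hölder norm.* Split each term of $b$ into $K$ equal terms, replacing $\phi_i$ by $K^{-1/q}\phi_i$. By Step 1, these terms can be removed from the drift one at a time, each in exchange for a perturbation $p_l$ of the policy.

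Choose the successive parameters with $\delta_{l+1}\le\delta_l/2$. Take them so small that the policies stay in compact subsets of $U^\circ$, the total change in the solution is at most $1/K$ in $L^2$, $\sum_l\|p_l\|\le1/K$, and

$$|p_l(x)-p_l(x')|\le CK^{-1/q}\min\big(\delta_l,\;\delta_l^{1-q}|x-x'|\big).$$

Here $C$ is independent of $K$. Summing separately over $\delta_l\le|x-x'|^{1/q}$ and $\delta_l>|x-x'|^{1/q}$ gives $[\sum_lp_l]_{1/q}\le4CK^{-1/q}$. Let $K\to\infty$. ∎

### 4.5 Proof of Lemma 5

**Part 1.** Let $f(y)$ have $r$-th coordinate $\cos(\xi\cdot y)$, $s$-th coordinate $\sin(\xi\cdot y)$, and all others zero. Put $t=\xi\cdot y$ and $h(t)=A(a+\delta f)[\xi]$. For functions of $t$, the adjoint equation reads $(hm)''-(h'm/2)'=0$, so $m$ is proportional to $h^{-1/2}$. Thus

$$V_f(a,\delta)=\frac{\oint\omega_\xi}{2\int_0^{2\pi}h^{-1/2}dt},$$

where the contour is the circle of radius $\delta$ about $a$ in the $(r,s)$-plane. Stokes' theorem gives the stated velocity. The last assertion follows because rational directions are dense.

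**The cubic velocity.** Take $f=f_0e$, with $f_0$ scalar and of mean zero. Write $A=A(a)$, $B=B_e(a)$ and $B'=\partial_eB_e(a)$. Put

$$G=\int_0^{\delta f_0}B_e(a+te)\,dt=\delta f_0B+\tfrac12\delta^2f_0^2B'+O(\delta^3).$$

Then $A(a+\delta f)=A+G+G^\top$, and $\beta_{a+\delta f}$ is the row-wise divergence of $G$. Expanding $m=1+\delta m_1+\delta^2m_2+O(\delta^3)$ in the adjoint equation gives

$$\begin{aligned}A:\nabla^2m_1&=-B:\nabla^2f_0,\\ A:\nabla^2m_2&=-\tfrac12B':\nabla^2(f_0^2)-2B:\nabla^2(f_0m_1)+\operatorname{div}(m_1B\nabla f_0).\end{aligned}$$

Since $\langle\beta_{a+\delta f}\rangle=0$, we also have

$$2V_f=\delta^2\langle m_1B\nabla f_0\rangle+\delta^3\big\langle m_2B\nabla f_0+\tfrac12m_1B'\nabla(f_0^2)\big\rangle+O(\delta^4).$$

Let $\rho(\xi)=B[\xi]/A[\xi]$ and $\rho'(\xi)=B'[\xi]/A[\xi]$. Then $\hat m_1=-\rho\hat f_0$, and the quadratic term vanishes because $\rho(\xi)B\xi$ is odd. Solving for $\hat m_2$, the cubic coefficient of $2V_f$ is

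$$\mathrm i\!\!\sum_{\xi_1+\xi_2+\xi_3=0}\!\!\hat f_0(\xi_1)\hat f_0(\xi_2)\hat f_0(\xi_3)\Big[\rho(\xi_2)\frac{B(\xi_3,\xi_3-\xi_2)}{A[\xi_3]}B\xi_3+\frac{\rho(\xi_3)B'\xi_3-\rho'(\xi_3)B\xi_3}{2}\Big].$$

Now fix independent $\xi_1,\xi_2\in\mathbb Z^n$, put $\xi_3=-\xi_1-\xi_2$, and take $f_0=-2\sum_i\sin(\xi_i\cdot y)$. The only frequency triples with sum zero are the permutations of $\pm(\xi_1,\xi_2,\xi_3)$. We obtain the $3$-velocity

$$v=\sum_{i\ne j}\frac{B[\xi_j]\,B(\xi_i,\xi_i-\xi_j)}{A[\xi_j]\,A[\xi_i]}\,B\xi_i+\sum_i\frac{B[\xi_i]\,B'\xi_i-B'[\xi_i]\,B\xi_i}{A[\xi_i]}.\tag{4.8}$$

For example, $\sigma=\operatorname{diag}(e^a,e^{-a})$, $\xi_1=(1,0)$ and $\xi_2=(1,1)$ give $v(0)=(-4/5,0)$.

If a linear functional of (4.8) vanishes on all independent integer pairs, it vanishes as a rational function on $\mathbb C^{2n}$. We examine the poles. For $n\ge2$, let $\mathcal N=\{\xi\in\mathbb C^n\setminus\{0\}:A[\xi]=0\}$. Its tangent hyperplane at $\xi$ is $\{A(\xi,\cdot)=0\}$, which does not contain $\bar\xi$. This gives two facts.

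- (N1) A linear form that vanishes near $\xi$ in $\mathcal N$, and at $\bar\xi$, is zero.
- (N2) A product of nonzero real linear forms cannot vanish on all of $\mathcal N$. Indeed, by (N1), the zero set of each factor is nowhere dense in $\mathcal N$.

**Part 2.** Let $\zeta\perp D_3(a)$. Multiply $\zeta\cdot v=0$ by $A[\xi_1]A[\xi_2]$, and take $\xi_1,\xi_2\in\mathcal N$ with $A(\xi_1,\xi_2)\ne0$. Then $A[\xi_3]\neq0$, and only two terms survive:

$$B[\xi_2]\,B(\xi_1,\xi_1-\xi_2)\,B(\zeta,\xi_1)+B[\xi_1]\,B(\xi_2,\xi_2-\xi_1)\,B(\zeta,\xi_2)=0.$$

Replace $\xi_1$ by $t\xi_1$ and take the coefficient of $t^3$:

$$B[\xi_1]\,\big\{B[\xi_2]\,B(\zeta,\xi_1)-B(\zeta,\xi_2)\,B(\xi_2,\xi_1)\big\}=0.\tag{4.9}$$

The set $\mathcal N'=\{\xi\in\mathcal N:B[\xi]\ne0\}$ is open in $\mathcal N$ and invariant under conjugation. It is also nonempty. To see this, diagonalize the symmetric part of $B$ in an $A$-orthonormal basis, and take $z_1+\mathrm iz_2$ for two basis vectors with different eigenvalues. By (N1), $\mathcal N'$ spans $\mathbb C^n$.

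Fix $\xi_2\in\mathcal N'$. The braces in (4.9) are linear in $\xi_1$. They vanish near $\bar\xi_2$ in $\mathcal N$, and trivially at $\xi_2$. By (N1),

$$B[\xi_2]\,B^\top\zeta=B(\zeta,\xi_2)\,B^\top\xi_2 .$$

If $B^\top\zeta\ne0$, then $B^\top$ maps the spanning set $\mathcal N'$ into one line, contradicting $\operatorname{rank}B\ge2$. So every $\zeta\perp D_3(a)$ is orthogonal to the range of $B$.

**Part 3.** For $n=1$, every $\sigma$ is aligned, so let $n\ge2$. By Part 2, at each $(a,e)\in U^\circ\times\mathbb R^k$, either the symmetric part of $B_e(a)$ is a multiple of $A(a)$, or $\operatorname{rank}B_e(a)\le1$. Each condition defines an analytic subset of a connected open set, so one of them holds everywhere.

In the first case, $A/\operatorname{tr}A$ is constant. Then $\sigma$ is conformal, and therefore rigid.

In the second case, suppose that $B^r=z_rw_r^\top$ and $B^s=z_sw_s^\top$ are nonzero at $a$. Without summation, (2.1) reads

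$$A[\xi]\,(\partial_sB^r-\partial_rB^s)\xi=(w_r\cdot\xi)(w_s\cdot\xi)\big[(z_s\cdot\xi)z_r-(z_r\cdot\xi)z_s\big].$$

The right side vanishes on $\mathcal N$, so $z_r\parallel z_s$ by (N2). Thus, on the open set where some $B^r\neq0$, the ranges of the $B^r(a)$ lie in a common line $\Lambda(a)$, which is smooth in $a$. If this set is empty, $\sigma$ is aligned.

Otherwise, take $(a,e)$ with $B_e(a)\ne0$, and write $B_e(a+te)=z(t)w(t)^\top$ smoothly. The $(i,j)$ term of the first sum in (4.8) is

$$\rho(\xi_i)\rho(\xi_j)\big(w\cdot(\xi_i-\xi_j)\big)z,$$

so that sum vanishes by antisymmetry. Since $D_3(a)=0$, the second sum vanishes too. Multiplying it by $A[\xi_1]$, with $\xi_1\in\mathcal N$ and $\xi_2$ generic, shows that

$$B[\xi]\,B'\xi-B'[\xi]\,B\xi=(w\cdot\xi)^2\big[(z\cdot\xi)z'-(z'\cdot\xi)z\big]$$

vanishes on $\mathcal N$. By (N2), $z'\parallel z$.

Hence $\partial_e\Lambda(a)=0$ for a dense set of directions $e$, and $\Lambda$ is constant on a ball. For $\zeta$ orthogonal to this line, the analytic functions $\zeta^\top B^r$ vanish on the ball, and therefore on $U$. So $\sigma$ is aligned. ∎
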